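# THE COMPLEXITY OF DISCOUNTED REINITIALISING RESTLESS BANDITS AND OF WEIGHTED EXPONENTIAL JOBS ON TWO MACHINES

Claude

*Autonomous unpublished manuscript*

Villar introduced a class of reinitialising restless bandits as a model for detecting targets that react to being sensed. She obtained the Whittle index in closed form and proved that the index rule is optimal without discounting. We show that, for every fixed rational discount factor $\beta\in(0,1)$, deciding whether a given first action is optimal in this model is PSPACE-hard. The problem is PSPACE-complete already with one sensor, no sensing costs, a sufficiently small common misdetection probability, and targets that are arbitrarily close to identical. The same proof shows that the corresponding decision is PSPACE-complete for a classical problem: preemptively scheduling independent exponential jobs on two identical machines to minimize expected weighted flowtime. Both results concern exact optimality with data written in binary. We also prove that, with one sensor, no sensing costs and sufficiently small misdetection probabilities, the Whittle index rule earns at least $(2+\sqrt2)/4$ of the optimal reward. No larger constant is valid for all $\beta$.

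## 1. INTRODUCTION

A sensing system that adapts to its own measurements must decide, slot after slot, where to look next. Dynamic programming (DP) describes the best decisions, but its state space grows exponentially with the number of targets. One therefore looks for rules that can be computed quickly, and for classes of models in which such rules are optimal.

The standard example is the classic bandit problem, which is solved by the index rule of Gittins and Jones [4]. Whittle [17] extended the index to restless arms, at the price of losing the guarantee of optimality. Villar [14] studied a particularly simple restless model, in which an arm deteriorates while active, returns to its initial state when passive, and leaves the system on completion. She established indexability and showed that the Whittle index rule is optimal for heterogeneous arms when $\beta=1$. In her discounted simulations the rule was statistically indistinguishable from an upper bound. This raises the question of whether the discounted problem is also solved by a tractable rule, be it Whittle's or another.

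General complexity results do not answer this question. The PSPACE-hardness theorem of Papadimitriou and Tsitsiklis [12], like the hardness results of Guha, Munagala, and Shi [5], uses arms whose dynamics are designed for the reduction. In the model of [14] the dynamics are prescribed, and an arm forgets its past after one slot of rest.

With one sensor, the model is closely related to the preemptive scheduling of exponential jobs on two machines. For equal weights, that problem is solved by giving priority to the shortest expected processing times; see Bruno, Downey, and Frederickson [3] and Weiss and Pinedo [16]. Kämpke [7] extended this to agreeable weights, and Weiss [15] showed that Smith's rule is nearly optimal in general. The hardness results of Papadimitriou [11] for stochastic scheduling use precedence constraints. Recently, Moseley, Pruhs, Uetz, and Zhou [10] proved #P-hardness for independent nonpreemptive jobs with two-point distributions, and Hwang [6] did so for Bernoulli jobs on two machines. These two reductions encode a knapsack instance in the realized processing times, which is not possible with memoryless jobs. We know of no earlier hardness result for the weighted flowtime of independent exponential jobs on identical machines.

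### 1.1. Main Contributions and Paper Structure

In Section 2 we describe the two problems and reduce both to one elimination tournament. For the surveillance model, this requires a bound on the misdetection probabilities.

Section 3 contains the main result: recognizing an optimal first action is PSPACE-complete in both problems, even for nearly identical arms. Hence, unless P = PSPACE, no rule computable in polynomial time is optimal for either problem.

In Section 4 we bound the loss of the Whittle index rule under the assumptions of Section 2. Section 5 concludes, and two proofs are deferred to the Appendix.

## 2. PROBLEM DESCRIPTION AND TOURNAMENT FORMULATION

**The surveillance problem.** There are $N$ targets, and target $j$ has parameters $\phi_j,\alpha_j\in(0,1)$ and $r_j>0$. In each slot $\tau=0,1,\ldots$, at most one unfound target is sensed. A target is *fresh* in slot 0, and whenever it was not sensed in the preceding slot. A fresh target is exposed with probability $\phi_j$, independently of the past, and is hidden otherwise. A sensed target keeps its state.

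A look finds an exposed target with probability $1-\alpha_j$, and never finds a hidden one. Finding $j$ in slot $\tau$ removes it and earns $r_j\beta^\tau$, where $0<\beta<1$. The expected total reward is to be maximized. This is problem (1) of [14] with one sensor and no sensing costs.

A look at a fresh target succeeds with probability $\mu_j\triangleq(1-\alpha_j)\phi_j$. By Bayes' rule, each further consecutive look succeeds with probability at most $\mu_j\alpha_j/(1-\mu_j)$. We assume throughout that

$$\frac{\alpha_j}{1-\mu_j}\le\frac{\beta}{1+\beta}\qquad\text{for all }j.\tag{1}$$

**The two-machine problem.** There are $N$ jobs, available at time 0, with independent exponential processing times of rates $\mu_j$. They are processed preemptively on two identical machines, with decisions taken at time 0 and at completions. Job $j$ costs $w_j>0$ per unit time until it is completed, and costs are discounted at rate $\gamma\ge0$. For $\gamma=0$ the objective is the expected weighted flowtime.

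In both cases the data are rationals written in binary. The *first-action problem* asks whether some optimal policy activates arm 1 at time 0.

### 2.1. A Common DP Equation

Let $S$ be a set of remaining arms, and write $S-a$ for $S\setminus\{a\}$ and $W(S)$ for $\sum_{j\in S}w_j$.

- For the two-machine problem, put $\kappa=0$ and $t_j=1/(2\mu_j)$. Let $C(S)$ be the optimal cost.
- For the surveillance problem, put $\kappa=1$, $\gamma=1-\beta$, $w_j=r_j$ and $t_j=1/(\beta\mu_j)$. Let $C(S)=(W(S)-\beta V(S))/\gamma$, where $V(S)$ is the optimal reward when all targets of $S$ are fresh.

We call $t_j$ the *size* of arm $j$, and define

$$m(t)\triangleq\frac{t}{1+\gamma t},\qquad \pi(t,t')\triangleq\frac{m(t')}{m(t)+m(t')-\kappa},\qquad e(t)\triangleq\frac{m(t)-\kappa}{1+\gamma(m(t)-\kappa)}.$$

All admissible sizes have $m(t)>\kappa$, so $0<\pi<1$, $e>0$ and $e'>0$. Substitution gives

$$1-\pi(t,t')=\frac{(1+\gamma t')\,e(t)}{t'+e(t)}.\tag{2}$$

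LEMMA 2.1: *In both problems $C(\{a\})=w_a(t_a+e(t_a))/(1+\gamma t_a)$, and for $|S|\ge2$,*

$$C(S)=\min_{a\ne b}\big\{\pi(t_a,t_b)C_a(S)+(1-\pi(t_a,t_b))C_b(S)\big\},\qquad C_a(S)\triangleq\frac{t_aW(S)+C(S-a)}{1+\gamma t_a}.\tag{3}$$

*It is optimal to activate $a$ at time 0 if and only if some pair $(a,b)$ attains the minimum.*

The proof is in the Appendix. For the sensor, the pair $(a,b)$ means looking at $a,b,a,b,\ldots$ until one of the two is found.

### 2.2. The Tournament

As in Weiss's analysis [15], we separate the cost of a single fast machine from an end effect. Put $y_j\triangleq w_j-t_j$ and

$$H(S)\triangleq\sum_{\emptyset\ne I\subseteq S}\gamma^{|I|-1}\prod_{j\in I}t_j,\qquad G(S)\triangleq\prod_{j\in S}(1+\gamma t_j)=1+\gamma H(S).$$

For disjoint sets,

$$H(S\cup S')=H(S)+G(S)H(S').\tag{4}$$

In the *tournament*, arm $j$ is a player with parameters $(t_j,y_j)$. While two or more players remain, the controller selects a *front* player $a$ and a *back* player $b$. The front player is eliminated with probability $\pi(t_a,t_b)$, and otherwise the back player is. A player $j$ eliminated from $S$ earns $y_jH(S-j)$. The last remaining player $j$ earns $-(t_j+y_j)e(t_j)$. The controller maximizes the expected total earnings. When $\kappa=0$ the order within a pair has no effect, and we identify the two orders.

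LEMMA 2.2: *The optimal pairs of the tournament are the minimizers in* (3).

PROOF: Let $H_2(S)=\sum_{I\subseteq S,|I|\ge2}\gamma^{|I|-2}\prod_{j\in I}t_j$, and let $U=WH-H_2-GC$. We have $H(S)-H(S-a)=t_aG(S-a)$ and $H_2(S)-H_2(S-a)=t_aH(S-a)$. Therefore

$$W(S)H(S)-H_2(S)-G(S)C_a(S)=y_aH(S-a)+U(S-a).$$

Also $U(\{a\})=-w_ae(t_a)$. Thus (3) is the DP equation of the tournament, whose value function is $U$. ■

## 3. COMPLEXITY OF THE OPTIMAL POLICY

THEOREM 3.1: *Fix a rational $\delta>0$. The first-action problem is PSPACE-complete on each of the following classes.*

(a) *Surveillance problems satisfying* (1), *with discount factor $\beta$ and with $\alpha_j=\alpha$, $|\phi_j-\phi|<\delta$ and $|r_j-1|<\delta$ for all $j$. Here $\beta,\alpha,\phi\in(0,1)$ are any fixed rationals that satisfy* (1) *strictly.*

(b) *Two-machine problems with any fixed rational $\gamma\ge0$, and with $|\mu_j-1|<\delta$ and $|w_j-1|<\delta$ for all $j$.*

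*On both classes, computing the optimal value exactly is PSPACE-hard under polynomial-time Turing reductions.*

For every $\beta$, the choice $\alpha=\beta/4$, $\phi=1/2$ is allowed in (a).

The proof perturbs an instance of identical players three times. The first perturbation forces the controller to hold a series of small contests and to set each winner aside, so that the set of remaining players serves as a memory. The second creates two exact ties at the end of the series, and the way these ties are broken reads two linear statistics of the memory. The third writes a PSPACE-hard game into these statistics.

### 3.1. A Coin Game

Fix rationals $0<p_0<p_1<1$, and put

$$\lambda=p_1-p_0,\qquad c=\frac{1-p_0}{1-p_1},\qquad \bar c=\frac{c}{1+c},\qquad \psi(X)=\max\{X,-cX\}.$$

In a *coin game*, outcomes $\xi_1,\ldots,\xi_K\in\{0,1\}$ are revealed in order. Coin $k$ carries an integer vector $(X_k,Y_k)$ and is of one of three kinds.

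- A **controlled** coin has $Y_k=0$ and a rational bonus $b_k$. Knowing the past, the controller chooses $u_k\in\{0,1\}$ and receives $b_ku_k$. Then $\xi_k=1$ with probability $p_{u_k}$.
- A **chance** coin has $Y_k>0$, and $\xi_k=1$ with probability $p_0$.
- A **fixed** coin has $\xi_k=1$.

At the end the controller receives $\mathbf 1\{Y=0\}\,\psi(X)$, where $(X,Y)=\sum_k\xi_k(X_k,Y_k)$. Coin 1 is controlled, and $\operatorname{val}(u)$ denotes the optimal expected payoff given $u_1=u$.

LEMMA 3.2: *From a quantified Boolean formula of length $\ell$, one can construct in polynomial time a coin game with $|\operatorname{val}(1)-\operatorname{val}(0)|\ge2^{-\operatorname{poly}(\ell)}$, in which $\operatorname{val}(1)>\operatorname{val}(0)$ if and only if the formula is true.*

The proof is in the Appendix. After multiplying all $Y_k$ by a large integer, we may assume that $\min\{\bar c,1-\bar c\}|Y|\ge\psi(X)$ whenever $Y\ne0$. Then

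$$\max\{0,\;Y,\;\bar cY+X,\;\bar cY-cX\}=Y^++\mathbf 1\{Y=0\}\psi(X).\tag{5}$$

The controller has no influence on $\mathsf E\,Y^+$, so we may use the left side of (5) as the final payoff.

### 3.2. Ladders

Let $t_*$ be the size at the centre of the class in Theorem 3.1. A *reference player* has parameters $(t_*,0)$, and a player with parameters $(t_*+s,y)$ has *deviation* $v=(s,y)$. We use the notation

$$p=\pi(t_*,t_*),\quad q=1-p,\quad \rho=1+\gamma t_*,\quad e_*=e(t_*),\quad \Lambda=t_*+e_*,$$

$$\vartheta(t)=\frac{e(t)}{t_*+e(t)},\quad \vartheta_*=\vartheta(t_*),\quad x(t)=te(t)-t_*e_*,\quad \chi=x'(t_*).$$

Then $\chi>0$ and $\vartheta'(t_*)>0$. Moreover, $p=1/2$ if $\kappa=0$, and $p>1/2$ if $\kappa=1$. Let $h_i$ be the value of $H$ on $i$ reference players, so that $h_i=h_{i-1}+\rho^{i-1}t_*$. Finally, put

$$D_k(v)\triangleq\chi\vartheta_*^{k-1}s+\Lambda y.$$

A *ladder* is a list of players $1,\ldots,k$, called rungs. An additional player, the *entrant*, plays in front against rung $k$. The survivor plays in front against rung $k-1$, and so on until the tournament ends. Write $G_k$ and $H_k$ for $G$ and $H$ of the first $k$ rungs.

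LEMMA 3.3: *With an entrant $(t,y)$, the expected total earnings on the ladder are*

$$y\,[H_k-G_ke(t)]+G_kQ_k(t),\tag{6}$$

*where $Q_0(t)=-te(t)$ and, up to an additive term depending only on the rungs,*

$$Q_k(t)=\frac{e(t)}{t_k+e(t)}\Big[Q_{k-1}(t)-Q_{k-1}(t_k)+y_k\big(t+e(t_k)\big)\Big].\tag{7}$$

PROOF: We use induction, the case $k=0$ being immediate. If the entrant loses its first match, the expected total is

$$yH_k+y_k[H_{k-1}-G_{k-1}e(t_k)]+G_{k-1}Q_{k-1}(t_k).$$

If it survives, the expected total is

$$y_k[H_{k-1}+G_{k-1}t]+y[H_{k-1}-G_{k-1}e(t)]+G_{k-1}Q_{k-1}(t).$$

The second expression minus the first equals $G_{k-1}$ times the bracket in (7), minus $G_{k-1}y(t_k+e(t))$. Multiplying this by the survival probability (2) and adding the first expression gives the result. ■

Suppose that the rungs wait while the other players, forming a set $I$, follow a plan $P$ among themselves. Their survivor, of random size $T$, then enters the ladder. By (4) and (6), the expected earnings are

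$$H_k\sum_{j\in I}y_j+G_k\big[Z_P+\mathsf E_PQ_k(T)\big],\tag{8}$$

where $Z_P$ and the law of $T$ do not depend on the rungs.

The next lemma shows that one rung can change the slope and the curvature of $Q$ independently.

LEMMA 3.4: *Take a ladder of $l$ reference players. Let $F_k^*[v](t)$ be the derivative of $Q_l(t)$ with respect to the parameters of rung $k\le l$, in the direction $v=(s,y)$. There are constants $B>0$ and $k_0$, independent of $k$ and $l$, such that:*

(a) $F_k^*[v]'(t_*)=B\vartheta_*^{l-k}D_k(v)$;

(b) *if $k\ge k_0$, $D_k(v)=0$ and $y>0$, then $F_k^*[v]''(t_*)<0$.*

PROOF: For reference rungs, (7) gives $Q_i(t)-Q_i(t_*)=-\vartheta(t)^ix(t)$. Differentiating (7) then shows that $F_k^*[v](t)-F_k^*[v](t_*)=\vartheta(t)^{l-k}f(t)$, where

$$f(t)=s\left[\frac{\vartheta(t)^kx(t)}{t_*+e(t)}+\chi\vartheta_*^{k-1}\big(\vartheta(t)-\vartheta_*\big)\right]+y\big[\vartheta(t)(t+e_*)-e_*\big].$$

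Here $f(t_*)=0$ and $f'(t_*)=BD_k(v)$ with $B=\vartheta'(t_*)+\vartheta_*/\Lambda$. This proves (a).

At $t_*$, the second derivative of the first bracket is $\chi\vartheta_*^{k-1}(c_1+2k\vartheta'(t_*)/\Lambda)$, with $c_1$ independent of $k$. The second bracket does not involve $k$. If $D_k(v)=0$, then $\chi\vartheta_*^{k-1}s=-\Lambda y$, and so

$$F_k^*[v]''(t_*)=\vartheta_*^{l-k}f''(t_*)=\vartheta_*^{l-k}\,y\,\big(c_2-2k\vartheta'(t_*)\big)$$

for a constant $c_2$. This proves (b). ■

### 3.3. Forcing the Controller to Store the Winners

If $\kappa=1$, let $d=2$ and $(p_0,p_1)=(q,p)$. If $\kappa=0$, let $d=3$ and $(p_0,p_1)=(1/4,1/2)$. Take the game of Lemma 3.2, scaled so that (5) holds, and insert $k_0$ fixed coins with zero vectors after coin 1. Let $K$ be the resulting number of coins. Our instance has $n=K+2$ groups of $d$ players each.

A policy is *nested* if it acts as follows. In stage $k=1,\ldots,n$, the members of group $k$ play among themselves until one of them, the *champion*, remains. Champion $n$ then enters the ladder formed by champions $1,\ldots,n-1$. After stage $k$ there are $N_k=k+d(n-k)$ players left.

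**Orders of magnitude.** The construction has one small parameter $\eta$. We write $O(\eta^i)$ for a quantity bounded in absolute value by $2^{\operatorname{poly}(\ell)}\eta^i$, and $\Omega(\eta^i)$ for one that is at least $2^{-\operatorname{poly}(\ell)}\eta^i$. These polynomials do not depend on $\eta$. At the end, $\log_2(1/\eta)$ is taken to be a sufficiently large polynomial in $\ell$.

Two facts justify the estimates below. First, the value of a deterministic policy is a sum, over at most $2^N$ outcomes, of a product of at most $N$ probabilities and the total earnings. Near the reference point, its derivatives of any fixed order are therefore $O(1)$, uniformly over policies. The same holds for $Q_k$. Second, a positive rational of polynomial bit length that does not depend on $\eta$ is $\Omega(1)$.

**First-order earnings.** With reference players only, every outcome has the same total earnings. Changes in the elimination probabilities thus have no first-order effect. The linear term of a policy's value is consequently the expected sum, under the reference probabilities, of the players' *first-order earnings*. For a player with deviation $v=(s,y)$, these are $yh_i$ if its elimination leaves $i$ players, and $-\chi s-e_*y$ if it is last.

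By (6), and because a rung survives its first match with probability $p$, their expectation is

$$h_ky-\rho^{k-1}D_k(v)\ \text{ for an entrant to $k-1$ rungs},\qquad h_ky-p\rho^{k-1}D_k(v)\ \text{ for rung }k.\tag{9}$$

LEMMA 3.5: *One can compute in polynomial time vectors $\bar v_k=(\bar s_k,\bar y_k)$, with $\bar v_n=0$ and $\bar s_{n-1}<0$, that have the following property. If, for each $k$, every member of group $k$ has deviation $\eta\bar v_k+O(\eta^2)$, then every optimal policy is nested.*

PROOF: For $k<n$ put $\bar h_k=(h_{N_k-1}+h_{N_k})/2$, and define $\hat v_k=(\hat s_k,1)$ by

$$h_k-p\rho^{k-1}D_k(\hat v_k)=\bar h_k.$$

Since $N_k\ge k+2$, we have $\bar h_k>h_k$. Hence $D_k(\hat v_k)<0$ and $\hat s_k<0$. Let $L_k$ be the expected first-order earnings of group $k$ when its members have deviation $\hat v_k$. We claim that the lexicographic maximizers of $(L_1,\ldots,L_{n-1})$ are exactly the nested policies.

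Suppose, inductively, that the maximizers of $(L_1,\ldots,L_{k-1})$ are the policies that play stages $1,\ldots,k-1$ and hold these champions back as a ladder for the survivor of all other players. Within this class, let $\Gamma(i,l)$ be the largest expected future first-order earnings of group $k$ when $l$ of its members and $i$ players in all remain.

First take $l=1$. By (9), $\Gamma(k,1)>h_k$. At $i=k+1$ the member must play, and elimination pays only $h_k$. It should therefore take the back position, strictly so if $p>1/2$, and $\Gamma(k+1,1)=\bar h_k$. For $k+1<i\le N_k$, elimination pays $h_{i-1}<\bar h_k$. Keeping the member out of play is then strictly optimal, and $\Gamma(i,1)=\bar h_k$. For all $i\ge N_k$ it follows that

$$\Gamma(i,1)\le\max\{\bar h_k,h_{i-1}\}<h_i.$$

Next take $l\ge2$. Bounding one member's earnings separately gives, for $i\ge N_k$,

$$\Gamma(i,l)\le\Gamma(i,l-1)+\Gamma(i,1)<\Gamma(i,l-1)+h_i.$$

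With $i+1$ players present, it is thus strictly better to eliminate a member of group $k$ than an outsider. Only pairs within the group achieve this with certainty. Starting from $N_k+d-1$ players, the maximizers of $L_k$ therefore play stage $k$ and keep its champion as rung $k$. All such policies give the same $L_k$, which proves the claim.

Over deterministic policies, the $L_k$ are $O(1)$ and have a common denominator of polynomial bit length. Take $\bar v_k=\varepsilon^k\hat v_k$ for $k<n$, with a sufficiently small $\varepsilon=2^{-\operatorname{poly}(\ell)}$. The nested policies then maximize $\sum_k\varepsilon^kL_k$ with a gap $\Omega(1)$. The resulting gap $\Omega(\eta)$ in the linear term exceeds the remainder $O(\eta^2)$. ■

We now mark one member of each group. The unmarked members of a group will always be identical, so stage $k$ offers two options:

- for $d=2$, the marked member plays in front ($u_k=0$) or at the back ($u_k=1$);
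- for $d=3$, it plays the first match ($u_k=0$) or sits it out ($u_k=1$).

Let $\xi_k=1$ if the marked member becomes champion, and $\xi_k=0$ otherwise. Then $\xi_k=1$ with probability $p_{u_k}+O(\eta)$. Optimizing over nested policies amounts to choosing each $u_k$ as a function of $\xi_1,\ldots,\xi_{k-1}$.

Consider the gain from changing $u_k$ from 0 to 1, with all other options held constant. It vanishes when the marked member equals the other members of its group. Let $A_k^*(v)$ be its derivative with respect to the marked member's parameters at the reference point. By (9),

$$A_k^*(v)=-\lambda\big[p\rho^{k-1}D_k(v)+J_ky\big]\qquad(k<n),\tag{10}$$

where $J_k=h_{N_k}-h_k$ if $d=2$, and $J_k=2h_{N_k+1}-h_{N_k}-h_k$ if $d=3$. For $k=n$ the same formula holds without the factor $p$. We have $J_k>0$ for $k<n$, and $J_n\ge0$. In particular, the coefficient of $y$ in $A_k^*$ is always negative, and $A_k^*$ and $D_k$ are linearly independent for $k<n$.

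### 3.4. Two Ties

Give every member of group $k$ the deviation $\eta\bar v_k$. For $k=n-1$ and $k=n$, add $\eta^2v_k$ to the marked member, where $v_k=(s_k,y_k)$ and

$$s_{n-1}=\frac1{\lambda p},\qquad s_n=-\frac1{\lambda q(1-p_1)}.$$

Choose $y_n$ so that the options of stage $n$ tie exactly when $\xi_{n-1}=0$. Then choose $y_{n-1}$ so that the options of stage $n-1$ tie exactly when they are followed by $u_n=0$.

Each condition is a linear equation in its unknown. After division by $\eta^2$, its coefficients are within $O(\eta)$ of those of $A_k^*(v_k)=0$. It therefore has a unique solution, with $v_k=O(1)$ and $A_k^*(v_k)=O(\eta)$. We call the result the *tied instance*.

Let $(u,u')$ denote the plan that takes $u_{n-1}=u$, and then takes $u_n=u'$ if $\xi_{n-1}=0$ and $u_n=0$ otherwise. Let $T$ be the size of the survivor of the match between champions $n$ and $n-1$. Below, $\|F\|$ is the $C^3$ norm on a fixed neighbourhood of $t_*$.

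LEMMA 3.6: *In the tied instance the following statements hold.*

(a) *After stage $K$, the four plans $(u,u')$ have equal value. Every other nested continuation loses $\Omega(\eta^4)$.*

(b) *There are linear functionals $\mathcal X$ and $\mathcal Y$, satisfying*

$$\mathcal X(F)=F'(t_*)+O(\eta)\|F\|,\qquad \mathcal Y(F)=\eta\,\bar s_{n-1}F''(t_*)+O(\eta^2)\|F\|,\tag{11}$$

*such that, for $P=(0,0),(1,1),(1,0),(0,1)$ respectively, $\eta^{-2}(\mathsf E_P-\mathsf E_{(0,0)})F(T)$ equals*

$$0,\qquad \mathcal Y(F),\qquad \bar c\,\mathcal Y(F)+\mathcal X(F),\qquad \bar c\,\mathcal Y(F)-c\,\mathcal X(F),\tag{12}$$

*up to an error $O(\eta)(|\mathcal X(F)|+|\mathcal Y(F)|)$.*

PROOF: (a) For $k=n-1$, eliminate $y_k$ between (10) and the definition of $D_k$. This gives

$$(p\rho^{k-1}\Lambda+J_k)\,D_k(v_k)=J_k\chi\vartheta_*^{k-1}s_k+O(\eta),$$

so $D_{n-1}(v_{n-1})=\Omega(1)$. By (8), the gain from $u_n=1$ is

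$$G_{n-1}\Big[Z+\lambda'\big(Q_{n-1}(t_*+\eta^2s_n)-Q_{n-1}(t_*)\big)\Big],$$

where $Z$ and $\lambda'=\lambda+O(\eta)$ do not depend on the rungs. The bracket is zero when rung $n-1$ is unmarked. By Lemma 3.4(a), when that rung is marked the bracket equals

$$\lambda'\eta^4\big[s_nBD_{n-1}(v_{n-1})+O(\eta)\big]=-\Omega(\eta^4).$$

Together with the two ties, this proves (a).

(b) If champions $n$ and $n-1$ have sizes $t$ and $t'$, then $F(T)$ has mean

$$E(t,t')=F(t)+\pi(t,t')\big(F(t')-F(t)\big).$$

Put $t^\circ=t_*+\eta\bar s_{n-1}$ and

$$\Delta_1(F)=\mathsf E\big[E(t,t^\circ+\eta^2s_{n-1})-E(t,t^\circ)\big],\qquad \Delta_2(F)=E(t_*+\eta^2s_n,t^\circ)-E(t_*,t^\circ),$$

where the expectation is over the size $t$ of champion $n$ under $u_n=0$. With coefficients that do not depend on $F$, we have

$$(\mathsf E_{(u,u')}-\mathsf E_{(0,0)})F(T)=u\big(\lambda+O(\eta)\big)\Delta_1(F)+u'\big((1-p_u)\lambda+O(\eta)\big)\Delta_2(F).$$

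At $(t_*,t^\circ)$,

$$\partial_{t'}E=\pi F'(t^\circ)+\big(F(t^\circ)-F(t_*)\big)\partial_{t'}\pi,\qquad \partial_tE=(1-\pi)F'(t_*)+\big(F(t^\circ)-F(t_*)\big)\partial_t\pi.$$

Up to $O(\eta^2)\|F\|$, the difference $F(t^\circ)-F(t_*)$ equals both $(t^\circ-t_*)F'(t^\circ)$ and $(t^\circ-t_*)F'(t_*)$. Hence the functionals $z_i(F)=\Delta_i(F)/\Delta_i(\mathrm{id})$ satisfy

$$z_1(F)=F'(t^\circ)+O(\eta^2)\|F\|,\qquad z_2(F)=F'(t_*)+O(\eta^2)\|F\|.$$

Also $\Delta_1(\mathrm{id})=\eta^2s_{n-1}(p+O(\eta))$ and $\Delta_2(\mathrm{id})=\eta^2s_n(q+O(\eta))$. By the choice of $s_{n-1}$ and $s_n$,

$$\eta^{-2}(\mathsf E_{(u,u')}-\mathsf E_{(0,0)})F(T)=u\,(1+O(\eta))\,z_1(F)-u'\,\frac{1-p_u}{1-p_1}\,(1+O(\eta))\,z_2(F).$$

Setting $\mathcal Y=z_1-z_2$ and $\mathcal X=z_1-\bar c\,\mathcal Y$ gives (11) and (12), since $c(1-\bar c)=\bar c$. ■

### 3.5. Proof of Theorem 3.1

**Encoding the coins.** In the tied instance, let $F_k[v]$ be the derivative of $Q_K$ with respect to rung $k\le K$ in the direction $v$. Let $A_k(v)$ be the derivative, with respect to the marked member of group $k$, of the gain from $u_k=1$ when all other options are 0. By (11) and Lemma 3.4(a), the coefficients of the linear forms

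$$\mathcal X(F_k[v]),\qquad \eta^{-1}\mathcal Y(F_k[v]),\qquad A_k(v)$$

are within $O(\eta)$ of those of

$$B\vartheta_*^{K-k}D_k(v),\qquad \bar s_{n-1}F_k^*[v]''(t_*),\qquad A_k^*(v),$$

respectively. The first and third of these are linearly independent. By Lemma 3.4(b), so are the first and second when $k\ge k_0$. Let $\bar G$ be the value of $G_K$ in the tied instance. We choose $v_1,\ldots,v_K$ as follows.

- For an inserted zero coin, $v_k=0$.
- For a controlled coin, solve $\mathcal X(F_k[v_k])=X_k$ and $A_k(v_k)=\eta^2\bar Gb_k$. Then $v_k=O(1)$, and hence $\mathcal Y(F_k[v_k])=O(\eta)$.
- For any other coin, solve $\mathcal X(F_k[v_k])=X_k$ and $\mathcal Y(F_k[v_k])=Y_k$. Then $v_k=O(\eta^{-1})$.

For a chance coin, $\eta v_k=v^\circ+O(\eta)$, where $D_k(v^\circ)=0$ and $\bar s_{n-1}F_k^*[v^\circ]''(t_*)=Y_k>0$. Since $\bar s_{n-1}<0$, Lemma 3.4(b) shows that the second coordinate of $v^\circ$ is positive. By (10),

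$$A_k(v_k)=-\Omega(\eta^{-1})\qquad\text{for every chance coin.}\tag{13}$$

The *final instance* is obtained by adding $\eta^6v_k$ to the marked member of each group $k\le K$. For a fixed coin we add it to all members of the group instead. The option is then immaterial, and we set $u_k=0$ and $\xi_k=1$ by convention.

These perturbations are $O(\eta^5)$. By Lemmas 3.5 and 3.6(a), every optimal policy is nested and ends with one of the four plans.

**The value of such a policy.** Let $R(\mathbf u,\boldsymbol\xi,P)$ be the expected total earnings given the options and outcomes of stages $1,\ldots,K$ and the final plan $P$. In the tied instance $R$ is a constant. We expand it to first order in the last perturbations, with remainder $O(\eta^{10})$.

Take first $P=(0,0)$. Each of the groups $1,\ldots,K$ is homogeneous in the tied instance, so the linear term in $v_k$ depends only on $(u_k,\xi_k)$. Its mean under $u_k=1$ exceeds its mean under $u_k=0$ by $\eta^6A_k(v_k)+O(\eta^{10})$. Indeed, the probabilities of $\xi_k$ change by $O(\eta^5)$, while $R$ is constant up to $O(\eta^5)$.

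For a general $P$, (8) gives

$$R(\mathbf u,\boldsymbol\xi,P)-R(\mathbf u,\boldsymbol\xi,(0,0))=G_K\big[Z_P-Z_{(0,0)}+(\mathsf E_P-\mathsf E_{(0,0)})Q_K(T)\big].$$

The bracket vanishes in the tied instance. In the final instance this difference is therefore

$$\eta^6\bar G\,(\mathsf E_P-\mathsf E_{(0,0)})\sum_{k\le K}\xi_kF_k[v_k](T)+O(\eta^{10}).$$

On the function $\sum_k\xi_kF_k[v_k]$, the functionals $\mathcal X$ and $\mathcal Y$ take the values $X$ and $Y+O(\eta)$. By (12), a policy that selects its final plan optimally has value

$$\text{const}+\eta^8\bar G\left\{\mathsf E\left[\sum_{k\le K}u_k\frac{A_k(v_k)}{\eta^2\bar G}+\max\{0,\,Y,\,\bar cY+X,\,\bar cY-cX\}\right]+O(\eta)\right\},\tag{14}$$

where the constant does not depend on the policy.

The coefficient of $u_k$ is $b_k$ for a controlled coin, and it is $-\Omega(\eta^{-3})$ for a chance coin, by (13). Every history has probability $\Omega(1)$, and the other terms inside the expectation are $O(1)$. It is thus never optimal to take $u_k=1$ at a chance coin.

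What remains is the coin game, with its probabilities changed by $O(\eta)$. By (5) and (14), the best nested policy with $u_1=u$ has value

$$\text{const}+\eta^8\bar G\,\big[\operatorname{val}(u)+O(\eta)\big].$$

Let arm 1 be the marked member of group 1. It is activated at time 0 exactly when $u_1=0$. By Lemmas 2.1, 2.2 and 3.2, activating it at time 0 is optimal if and only if the formula is false. Deciding the falsity of quantified Boolean formulas is PSPACE-complete [13].

**Size of the construction.** All estimates hold with $\log_2(1/\eta)$ polynomial in $\ell$. We solve two linear equations, followed by at most $K$ unrelated $2\times2$ systems. Their coefficients are obtained from values and first derivatives of stage earnings, stage probabilities and ladder values. At most three groups are inhomogeneous in any one of these calculations, so boundedly many ladders occur in it. A ladder is evaluated by recursion over its $O(N^2)$ pairs of rung and survivor. Every number in that recursion is a sum of products of polynomially many factors, taken from a polynomial-size list of rationals. Hence the bit lengths and the running time are polynomial.

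Finally, recover $\mu_j$, and in case (a) $\phi_j$, from $t_j$. Divide all weights $w_j=t_j+y_j$ by $t_*$, which does not affect optimal policies. All deviations are $O(\eta)$, so the instance belongs to the required class.

**Membership and the optimal value.** The DP equation of the tournament can be evaluated depth first, with depth $N$. Each $U(S)$ is the value of a policy, so it has polynomial bit length for the reason just given. The first-action problem is therefore in PSPACE.

Both classes are closed under the deletion of arms, and by (3) the $N$ values $C(S-a)$ determine the optimal first actions. This gives the Turing reduction to computing the optimal value. ■

### 3.6. Example

The setting aside of a winner is already visible with four jobs. Take $\gamma=0$, two short jobs with $\mu=2$ and $w=5/8$, and two long jobs with $\mu=w=1$. By (3), the costs of starting with two short jobs, one job of each kind, or two long jobs are

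$$55/16\;<\;31/9\;<\;83/24.$$

After one short job finishes, running both long jobs costs $21/8$, while continuing the other short job costs $127/48>21/8$. The optimal policy thus lets the short jobs compete and then preempts the survivor, although that job still has the largest index $\mu w$.

## 4. PROPERTIES OF THE WHITTLE INDEX RULE

We return to the surveillance problem of Section 2. The Whittle index rule senses a target of largest index, provided that this index is positive. A fresh target has index $\mu_jr_j$ [14, Theorem 3.5]. Under (1), a target that has just been sensed has nonpositive index, because the proof of Lemma 2.1, applied to that target alone, shows that rest is optimal at zero charge. The rule therefore senses a fresh target with the largest $\mu_jr_j$.

THEOREM 4.1: *Consider the surveillance problem with one sensor, no sensing costs and condition* (1). *With any tie-breaking, the Whittle index rule earns at least the fraction*

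$$c_\beta\triangleq\frac12\left(1+\frac1{\sqrt{1+\beta}}\right)>\frac{2+\sqrt2}{4}$$

*of the optimal reward. No constant larger than $(2+\sqrt2)/4$ is valid for all $\beta$.*

The limiting constant was found by Agnetis, Detti, and Pranzo [1] for list scheduling of unreliable jobs on two machines. The reduction to level sets used below follows [2,9].

PROOF: By the proof of Lemma 2.1, some optimal policy senses only fresh targets. Under all such policies, the numbers of looks needed to find the targets are independent geometric variables. We use the same variables for both policies. The value of such a policy is

$$\int_0^\infty\mathsf E\sum_\tau\beta^\tau\,\mathbf 1\{\text{a target of }S_\nu\text{ is sensed in slot }\tau\}\,d\nu,\qquad S_\nu=\{j:\mu_jr_j>\nu\}.$$

It suffices to compare the sums for a fixed nonempty $S_\nu$ and fixed numbers of looks.

The index rule senses $S_\nu$ in a maximal initial run of slots $0,\ldots,i$. After this run, only the target sensed in slot $i$ can remain in $S_\nu$. It is sensed in slots $i+2,i+4,\ldots,i+2g$, for some $g\ge0$. Put $b=\beta/(1+\beta)$, $x=\beta^i$ and $z=\beta^g$. Multiplied by $1-\beta$, the sum for the index rule is

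$$\Sigma_W=1-bx-b\beta xz^2.$$

The other targets of $S_\nu$ need at most $i$ looks in all. A policy that senses only fresh targets thus makes at most $\min\{\tau,\ i+\lceil\tau/2\rceil,\ i+1+g\}$ looks at $S_\nu$ in the first $\tau$ slots. Its sum, multiplied by $1-\beta$, is at most

$$\Sigma^*=\begin{cases}1-\beta xz,&g\le i,\\ 1-bx^2-b\beta z^2,&g\ge i.\end{cases}$$

Note that $c_\beta(1-c_\beta)=b/4$. If $g\le i$, then $x\le z$, and

$$\Sigma^*-\Sigma_W=bx(1-z)(1-\beta z)\le\tfrac b4\,\Sigma^*\le(1-c_\beta)\Sigma^*.$$

If $g\ge i$, then $\Sigma_W-c_\beta\Sigma^*$ is affine in $z^2\in[0,x^2]$. It is nonnegative at $z=x$ by the previous case. At $z=0$ it equals

$$1-c_\beta-b(x-c_\beta x^2)\ge1-c_\beta-\frac{b}{4c_\beta}=0.$$

This proves the bound.

For sharpness, take $i$ targets with $\mu\to1$ and $\mu r=1$, and one target with $\mu\to0$ and $\mu r\uparrow1$. Choose the $\alpha_j$ small enough for (1). The value of the index rule tends to $(1-b\beta^i)/(1-\beta)$. Sensing the last target in even slots and the others in odd slots gives $(1-b\beta^{2i})/(1-\beta)$ in the limit. As $\beta\to1$ with $\beta^i\to2-\sqrt2$, the ratio tends to $(2+\sqrt2)/4$. ■

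## 5. CONCLUDING REMARKS

The optimality theorem of [14] for $\beta=1$ has no counterpart at any rational $\beta\in(0,1)$, for any polynomial-time rule, unless P = PSPACE. Indexability, a closed-form index and nearly identical arms do not prevent this. An individual arm remembers nothing after a rest, but the set of unfinished arms can record the history of the process. The same mechanism shows that, unless P = PSPACE, the exact solutions for exponential jobs in [3,7,16] have no tractable extension to arbitrary weights.

Our reduction uses exponentially small differences between arms, so it does not exclude approximation schemes. It also relies on preemption, and it says nothing about nonpreemptive exponential jobs. Theorem 4.1 is limited to one sensor and to condition (1). The worst case of the Whittle index rule without these restrictions is not determined here.

## APPENDIX

### Proof of Lemma 2.1

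**Two machines.** Since $C(S-a)<C(S)$, it is optimal to use both machines when $|S|\ge2$. Hence

$$C(S)=\min_{a\ne b}\frac{W(S)+\mu_aC(S-a)+\mu_bC(S-b)}{\mu_a+\mu_b+\gamma},\qquad C(\{a\})=\frac{w_a}{\mu_a+\gamma}.$$

As $m(t_j)=1/(2\mu_j+\gamma)$, these are the stated equations.

**Surveillance.** First restrict attention to policies that sense only fresh targets. Let $V(S)$ be their optimal value when all targets are fresh, and let $V(S,j)$ be their optimal value when $j\in S$ has just been sensed. Idling is allowed, so $V(S,j)\ge\beta V(S)$.

Put $g=r_j+\beta V(S-j)-\beta V(S,j)$. Considering a look at $j$ when it is fresh gives

$$\beta V(S,j)+\mu_jg\le V(S)\le V(S,j)/\beta.$$

Thus $\mu_jg\le(1-\beta^2)V(S,j)/\beta$. By (1), a repeated look has success probability $\mu'\le\mu_j\beta/(1+\beta)$, and so

$$\beta V(S,j)+\mu'g\le V(S,j).$$

The restricted value function therefore satisfies the DP equation of the unrestricted problem. That equation has a unique bounded solution, so the restriction loses nothing.

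Let $|S|\ge2$. Since $V(S)>0$, idling is not optimal when all targets are fresh. Let $a$ be an optimal first look. Then $V(S,b)=V(S)$ for all $b\ne a$. Also $V(S)\le r_b+V(S-b)$, because a policy for $S$ can be run on $S-b$ with $b$ simulated. After a failed look at $a$, a look at any $b\ne a$ is therefore worth

$$\mu_b\big(r_b+\beta V(S-b)\big)+(1-\mu_b)\beta V(S)\ge\beta V(S),$$

and the right side is the value of idling. So it is optimal to alternate between $a$ and some $b$ until one of them is found. With $\delta_j=\beta(1-\mu_j)$, this gives

$$V(S)=\max_{a\ne b}\frac{\mu_a\big(r_a+\beta V(S-a)\big)+\delta_a\mu_b\big(r_b+\beta V(S-b)\big)}{1-\delta_a\delta_b},\qquad V(\{a\})=\frac{\mu_ar_a}{1-\beta\delta_a}.$$

The optimal first looks are exactly the first entries of the maximizing pairs. Now

$$m(t_j)=\frac1{1-\delta_j},\qquad \pi(t_a,t_b)=\frac{1-\delta_a}{1-\delta_a\delta_b},\qquad \frac{\beta\mu_j}{1-\delta_j}=\frac1{1+\gamma t_j}.$$

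Substituting these identities and $\beta V=W-\gamma C$ gives the lemma. ■

### Proof of Lemma 3.2

**Step 1: a game on bits.** Bits $\omega_1,\ldots,\omega_I$ are revealed in order. Each is either fair or *steered*. For a steered bit the controller chooses $u\in\{0,1\}$, and the bit equals 1 with probability $p_u$. The payoff is the output $\Phi(\omega)\in\{0,1\}$ of a circuit.

Let the formula be in prenex form with $f$ variables. Following [11], represent a universal variable by a fair bit. Represent an existential variable by a block of steered bits, which is read as 1 when its mean exceeds $(p_0+p_1)/2$. Let $\Phi$ evaluate the quantifier-free part.

By Hoeffding's inequality, blocks whose length is a suitable constant times $f$ let the controller set all existential variables as intended, with total error probability at most $2^{-f-1}$. A true formula thus gives value at least $1-2^{-f-1}$. A false formula gives value at most $1-2^{-f}$, because the fair bits follow a refuting strategy with probability $2^{-f}$.

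Prepend one steered bit. If it equals 0, replace the payoff by the indicator of an event of probability $1-3\cdot2^{-f-2}$, determined by $f+2$ further fair bits. The gain from choosing $u=1$ at the first bit is now at least $\lambda2^{-f-2}$ if the formula is true, and at most $-\lambda2^{-f-2}$ if it is false.

**Step 2: a matching game.** Let $\mathcal S$ be the set of steered indices, and now make all bits fair. Just before $\omega_i$, for each $i\in\mathcal S$, toss a controlled coin $\xi_i$ with bonus $b_i$. The final payoff is

$$\psi\big(\tilde X+\varsigma\,\Phi(\omega)\big),\qquad \tilde X=\sum_{i\in\mathcal S}2^{I-i}(\xi_i-\omega_i),$$

where $\varsigma$ is a fair sign drawn last. Since $\tilde X$ is an integer, the average over $\varsigma$ is

$$\psi(\tilde X)+\tfrac{1+c}{2}\,\Phi(\omega)\,\mathbf 1\{\tilde X=0\}.$$

The first mismatch $\xi_i\ne\omega_i$ fixes the sign of $\tilde X$ and makes the payoff linear. If the partial sum after round $i$ is $x\ne0$, the optimal continuation value is $x+g_i^+$ for $x>0$ and $-cx+g_i^-$ for $x<0$. Here

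$$g_i^\pm=\sum_{l\in\mathcal S,\ l>i}\ \max_{u}\big\{b_lu+\sigma_\pm2^{I-l}(p_u-\tfrac12)\big\},\qquad \sigma_+=1,\quad\sigma_-=-c.$$

Define the bonuses backwards by

$$b_i=-\tfrac\lambda2\big[(1-c)2^{I-i}+g_i^+-g_i^-\big].$$

They have polynomial bit length. Suppose that no mismatch has occurred before round $i\in\mathcal S$. The bonus and the two mismatch outcomes of this round contribute

$$b_iu+\tfrac12p_u\big(2^{I-i}+g_i^+\big)+\tfrac12(1-p_u)\big(c\,2^{I-i}+g_i^-\big),$$

which does not depend on $u$. The two matching outcomes have probabilities $p_u/2$ and $(1-p_u)/2$. Apart from an additive constant and a factor $1/2$, this is the recursion for a steered bit in Step 1. By backward induction, the gain from $u=1$ at the first coin is $(1+c)2^{-|\mathcal S|-1}$ times the gain in Step 1.

**Step 3: the coin game.** Replace each $\omega_i$ by a consecutive pair of chance coins $(\omega_i,\bar\omega_i)$. Take a NAND circuit whose inputs are $\omega$ and a bit encoding $\varsigma$, and whose two output gates compute $\Phi(\omega)\mathbf 1\{\varsigma=1\}$ and $\Phi(\omega)\mathbf 1\{\varsigma=-1\}$. After round $I$, toss a pair of chance coins for the sign bit, a pair for each gate, and a pair for one slack bit per gate.

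Impose $x+\bar x=1$ for every pair. For each gate with inputs $x,x'$, output $z$ and slack bit $z'$, impose

$$x+x'+2z+z'=3.$$

This equation forces $z=\operatorname{NAND}(x,x')$ and determines $z'$. As in Karp's reduction to knapsack [8], multiply the equations by distinct powers of 8 and add them. The two sides of each equation lie in $\{0,\ldots,5\}$, so the system is equivalent to the resulting single equation $\sum_kY_k\xi_k=Y_0$. Every chance coin has $Y_k>0$. Append a fixed coin with vector $(0,-Y_0)$.

For $i\in\mathcal S$, give the controlled coin of round $i$ the $X$-coordinate $2^{I-i}$, and give $\omega_i$ the $X$-coordinate $-2^{I-i}$. Give the two output gates the $X$-coordinates $1$ and $-1$. All other $X$-coordinates are zero.

Each $(\omega,\varsigma)$ extends to exactly one solution of the system. All solutions have the same probability, since each has exactly one 1 in every pair. Conditionally on $Y=0$, the bits $(\omega,\varsigma)$ are therefore fair and independent, and $X=\tilde X+\varsigma\Phi(\omega)$.

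Let $\varpi_i$ be the probability that $Y=0$, given that the pairs before round $i$ satisfy their equations. It is an explicit rational, at least $2^{-\operatorname{poly}(\ell)}$, and it does not depend on the values of those pairs. Give the controlled coin of round $i$ the bonus $\varpi_ib_i$.

Once a pair violates its equation only bonuses remain, so the continuation value depends only on the round. By backward induction, the value before round $i$, on a history without violations, is $\varpi_i$ times the value in Step 2, plus a constant depending only on $i$. The same holds for each option separately. Hence $\operatorname{val}(1)-\operatorname{val}(0)$ is $\varpi_1(1+c)2^{-|\mathcal S|-1}$ times the gain in Step 1, which proves the lemma. ■
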